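\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{enumerate,amssymb,fullpage}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\QQ{\mathbb Q}
\def\CC{\mathbb C}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{TA}{Theorem A}
\newtheorem*{TB}{Theorem B}
\newtheorem*{TC}{Theorem C}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Observation of beams and plates on finitely many oblique segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a hinged rectangular plate is observable, in any positive time and with no loss of derivatives, on one arbitrarily short segment of suitable slope. An explicit dense set of algebraic slopes works for every rectangle. If the squared ratio of the sides is rational, then all slopes outside a set of Hausdorff dimension zero work. Periodic plates need two segments. In one dimension, with periodic boundary conditions, we determine all finite families of points with integer speeds that observe the Schr\"odinger equation, and we prove that two points with different non-integer speeds always observe the beam. This answers questions of Jaming and Komornik.
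\end{abstract}

\maketitle

\section{Introduction}

Nonharmonic Fourier series allow one to observe vibrating systems on very small sets. Building on theorems of Ingham \cite{I} and Kahane \cite{K}, Haraux \cite{H} and Jaffard \cite{J} proved that a rectangular plate is observable on every nonempty open subset. Tenenbaum and Tucsnak \cite{TT} obtained related results for small parts of the boundary.

Here we ask when finitely many line segments are enough. Our starting point is the following result of Jaming and Komornik \cite[Theorems 3.1 and 3.2]{JK}.

\begin{theorem}
The $2\pi$-periodic solutions of $u_t+iu_{xx}=0$ are observable in $L^2$, in any positive time, at a point moving with a constant non-integer speed. They are not observable at two points with different integer speeds, nor at finitely many points with integer speeds issued from a common position.
\end{theorem}

Wang and Wang \cite{WW} treated one segment, or two segments of different slopes, for general dispersive equations of first order in time, and left the case of three or more segments open. Curved trajectories are studied in \cite{HJWW}.

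We begin by completing this theorem. We give a necessary and sufficient condition for the inequality
\[
\norm{u_0}_{L^2}^2\ll\sum_{j=1}^m\int_0^T\abs{u(t,b_j-a_jt)}^2\,dt
\]
for any number of integer speeds $a_j$ and any positions $b_j$ (Theorem \ref{t31}). For instance, it holds as soon as
\[
(a_2-a_1)(b_3-b_1)-(a_3-a_1)(b_2-b_1)\notin\pi\ZZ .
\]
This settles open problems (i) and (ii) of \cite{JK}. Throughout, $A\ll B$ means that $A\le CB$ with a constant independent of the solution, and $A\asymp B$ means that $A\ll B\ll A$.

For the periodic beam, observation at two moving points was related in \cite{JK} to the cycles of a graph of lattice points, and open problem (iv) asks whether two different non-integer speeds always suffice. We prove that they do (Theorem \ref{t41}).

Our main result concerns the hinged plate $(0,\ell_1)\times(0,\ell_2)$. Komornik and Loreti \cite{KL14} observed it on $M$ well placed segments parallel to a side, with a loss of $1/M$ derivatives. We obtain the estimate
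\begin{equation}\label{11}
\norm{u_0}_0^2+\norm{u_1}_{-2}^2\ll\int_0^T\int_\Gamma\abs u^2\,ds\,dt,
\end{equation}
which has no loss, for a \emph{single} segment $\Gamma$ of inclination $\theta$. The time $T>0$ and the length and position of $\Gamma$ are arbitrary. By Theorem \ref{t52}, the estimate \eqref{11} holds
\begin{itemize}
\item for every rectangle, if $\tan\theta$ is algebraic and $\cos d\theta$ is irrational for all integers $d\ge1$;
\item for all $\theta$ outside a set of Hausdorff dimension zero, if $(\ell_1/\ell_2)^2$ is rational.
\end{itemize}
Some arithmetic condition is necessary. On the square the slope $\sqrt2$ works, while the slopes $2$ and $(1+\sqrt5)/2$ do not. Whenever $\theta/\pi$ is irrational we characterize \eqref{11} in terms of chains of lattice points (Theorem \ref{t54}).

Analogous results hold for a periodic plate observed on two segments. One segment is never enough in that case, so \cite[Theorem 5.1]{JK} is incorrect as stated in the version of March 2019; see Proposition \ref{p51}. For eigenfunctions the obstruction for one segment is noted in \cite[Section 1.2]{BGSZ}, whereas Bourgain and Rudnick \cite{BR} proved lower bounds at high frequency on curved arcs. We know of no earlier estimate without loss for hinged or periodic plates on finitely many interior segments.

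Section \ref{s2} lists the classical theorems that we use. Sections \ref{s3}, \ref{s4} and \ref{s5} deal with the Schr\"odinger equation, the beam and the plate. Section \ref{s6} contains the arithmetic part of the plate theorem, and Section \ref{s7} some remaining questions.

\section{A review of classical results}\label{s2}

We use the following form of the theorems of Ingham and Haraux; see \cite[Theorem 4.5]{KL05} and \cite[Section 2]{JK}.

\begin{TA}[Ingham, Haraux]
Let $S\subset\RR$ be such that, for each $r>0$, only finitely many pairs of distinct points of $S$ are at distance $\le r$. Then on every bounded interval $I$ of positive length
\[
\int_I\Big\lvert ct+\sum_{\lambda\in S}c_\lambda e^{i\lambda t}\Big\rvert^2dt\asymp\abs c^2+\sum_{\lambda\in S}\abs{c_\lambda}^2 .
\]
\end{TA}

The other tools come from Diophantine approximation \cite{B,C}.

\begin{TB}[Dirichlet, Kronecker, Minkowski]\mbox{}
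\begin{enumerate}[\upshape (i)]
\item Given $m$ and $\eps>0$, there is $N_0$ such that for every $\beta\in\RR^m$ some integer $1\le N\le N_0$ satisfies $\abs{e^{iN\beta_j}-1}\le\eps$ for all $j$.
\item A point $\gamma\in\RR^m$ lies in the closure of $\ZZ\beta+2\pi\ZZ^m$ if and only if $n\cdot\gamma\in2\pi\ZZ$ for all $n\in\ZZ^m$ with $n\cdot\beta\in2\pi\ZZ$.
\item Given a planar lattice, a line through $0$ and $0<\eta<1$, there is a nonzero lattice point of norm $O(1/\eta)$ within distance $\eta$ of the line.
\end{enumerate}
\end{TB}

The \emph{irrationality exponent} of an irrational number $x$ is the supremum of those $\tau$ for which $\abs{x-p/q}<q^{-\tau}$ has infinitely many rational solutions. It is infinite exactly for the Liouville numbers, and it does not change when $x$ is multiplied by a nonzero rational.

\begin{TC}[Jarn\'\i k, Roth]
For $\tau\ge2$ the numbers of irrationality exponent $>\tau$ form a set of Hausdorff dimension $\le2/\tau$. Irrational algebraic numbers have exponent $2$.
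\end{TC}

\section{One-dimensional Schr\"odinger equation}\label{s3}

The $2\pi$-periodic solution of $u_t+iu_{xx}=0$ with initial datum $u_0=\sum c_ke^{ikx}\in L^2(0,2\pi)$ is
\[
u(t,x)=\sum_{k\in\ZZ}c_ke^{i(k^2t+kx)} .
\]
We observe it at the points $x_j(t)=b_j-a_jt$, $j=1,\dots,m$, during arbitrary bounded intervals $I_j$ of positive length. The inverse inequality is
\begin{equation}\label{31}
\norm{u_0}^2\ll J(u):=\sum_{j=1}^m\int_{I_j}\abs{u(t,x_j(t))}^2dt .
\end{equation}
It holds by \cite{JK} if some speed is not an integer. The next theorem covers all other cases.

\begin{theorem}\label{t31}
Let $a_1,\dots,a_m$ be integers. Put $\alpha_j=a_j-a_1$, $\beta_j=b_j-b_1$ and $q=\gcd(\alpha_1,\dots,\alpha_m)$.
\begin{enumerate}[\upshape (i)]
\item If $\alpha_j\beta_l-\alpha_l\beta_j\notin\pi\ZZ$ for some $j,l$, then \eqref{31} holds.
\item Let the speeds be not all equal, and put $s_j=\alpha_j/q$. Then \eqref{31} fails if and only if there are a time $t_0\in\RR$, integers $r_j$ and unimodular complex numbers $\zeta,\xi$ such that $\xi^q=(-1)^{a_1}$ and
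\begin{equation}\label{32}
x_j(t_0)-x_1(t_0)=\frac{\pi r_j}q,\qquad \zeta^{s_j}\xi^{r_j}=(-1)^{r_js_j},\qquad j=1,\dots,m.
\end{equation}
\item Let all speeds be equal. Then \eqref{31} holds if and only if $a_1$ is odd and $\sum n_j\beta_j\equiv\pi\pmod{2\pi}$ for some integers $n_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
In $u(t,b-at)=\sum c_ke^{ikb}e^{i(k^2-ak)t}$ two indices give the same exponent only if they are equal or have sum $a$. Theorem A and Parseval's identity therefore give
\begin{equation}\label{33}
J(u)\asymp\sum_j\norm{(I+R_j)u_0}^2,\qquad R_jf(x):=e^{ia_j(x-b_j)}f(2b_j-x).
\end{equation}
Each $R_j$ is a unitary involution. The substitution $g(y)=e^{-ia_1y/2}f(b_1+y)$ identifies $L^2$ with the space of functions having the orthonormal basis $e_n=e^{iny}$, $n\in\ZZ+a_1/2$ (we normalize the measure). In this space $R_jg(y)=e^{i\alpha_j(y-\beta_j)}g(2\beta_j-y)$. Thus $R_1g(y)=g(-y)$, and the operators $W_j:=R_jR_1$ are given by
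\[
W_jg(y)=e^{i\alpha_j(y-\beta_j)}g(y-2\beta_j).
\]
The term $j=1$ of \eqref{33} measures the even part of $g$, and $(I+R_j)g=g-W_jg$ for odd $g$. Hence \eqref{31} fails if and only if
\begin{equation}\label{34}
\text{there is a sequence of odd unit vectors $g$ with $W_jg-g\to0$ for all $j$.}
\end{equation}

(i) We have the Weyl commutation relation $W_jW_l=e^{2i(\alpha_j\beta_l-\alpha_l\beta_j)}W_lW_j$. Applying it to a sequence as in \eqref{34}, we find that the scalar factor equals $1$.

\medskip
(ii) Suppose that \eqref{31} fails. Write $q=\sum n_l\alpha_l$ with integers $n_l$, and put $t_0=q^{-1}\sum n_l\beta_l$. By (i),
\[
x_j(t_0)-x_1(t_0)=\beta_j-\alpha_jt_0=\frac1q\sum_ln_l(\alpha_l\beta_j-\alpha_j\beta_l)\in\frac\pi q\ZZ .
\]
So for both implications we may assume the first condition of \eqref{32}. Since the $L^2$ norm is conserved, we may also take $t_0=0$, so that $\beta_j=\pi r_j/q$.

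The unitary operators $Ug(y)=e^{iqy}g(y)$ and $Vg(y)=g(y-2\pi/q)$ commute, and
\[
V^q=(-1)^{a_1}I,\qquad W_j=(-1)^{r_js_j}U^{s_j}V^{r_j}.
\]
If no admissible pair $\zeta,\xi$ exists, then $\sum_j\abs{(-1)^{r_js_j}\zeta^{s_j}\xi^{r_j}-1}^2$ has a positive minimum on the joint spectrum of $U$ and $V$. By the spectral theorem this excludes \eqref{34}.

If such a pair exists, choose a positive $n\in\ZZ+a_1/2$ with $e^{-2\pi in/q}=\xi$, and put $h=\sum_{l=1}^M\zeta^{-l}e_{n+lq}$. Then $Vh=\xi h$ and $\norm{Uh-\zeta h}\le2$, so that $\norm{W_j^{\pm1}h-h}\le2\abs{s_j}$. The function $g=h-R_1h$ is odd and $\norm g^2=2M$. Since $W_jR_1=R_1W_j^{-1}$, we have $\norm{W_jg-g}\le4\abs{s_j}$. Normalizing and letting $M\to\infty$ we get \eqref{34}.

\medskip
(iii) Now $W_je_n=e^{-2in\beta_j}e_n$. Hence \eqref{34} holds if and only if $\sum_j\abs{e^{iN\beta_j}-1}^2$ has infimum zero over the nonzero integers $N\equiv a_1\pmod2$. For even $a_1$ this is always so, by Theorem B (i). For odd $a_1$ it means that $\beta$ lies in the closure of $2\ZZ\beta+2\pi\ZZ^m$. By Theorem B (ii) this happens if and only if no $n\cdot\beta$ is an odd multiple of $\pi$.
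\end{proof}

\begin{example}
The three points $0$, $-t$ and $b+t$ observe the equation if and only if $b\notin2\pi\ZZ$. No two of them do.
\end{example}

\begin{remark}
The solutions with Dirichlet conditions on $(0,\pi)$ are the odd periodic ones. By \eqref{33}, they satisfy \eqref{31} if and only if all periodic solutions do so after we add the fixed point $x(t)=0$. Thus Theorem \ref{t31} also decides the Dirichlet case.
\end{remark}

\section{Beam equation}\label{s4}

The $2\pi$-periodic solutions of $u_{tt}+u_{xxxx}=0$ with data in $L^2\times H^{-2}$ are
\[
u(t,x)=c_0^++c_0^-t+\sum_{k\ne0}\big(c_k^+e^{ik^2t}+c_k^-e^{-ik^2t}\big)e^{ikx}
\]
with square summable coefficients. With $J(u)$ as in \eqref{31}, we study the relation
\begin{equation}\label{41}
J(u)\asymp\sum_{k\in\ZZ}\big(\abs{c_k^+}^2+\abs{c_k^-}^2\big).
\end{equation}
Following \cite{JK}, let $A_a$ be the finite set of integer pairs $(k,l)\ne(0,0)$ with $k^2-ak=-l^2-al$.

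\begin{theorem}\label{t41}
Assume that none of the speeds $a_1,\dots,a_m$ is an integer.
\begin{enumerate}[\upshape (i)]
\item If two of the speeds are different, then \eqref{41} holds.
\item If all speeds equal $a$, then \eqref{41} holds if and only if for each $(k,l)\in A_a$ there is $j$ with $(k-l)(b_j-b_1)\notin2\pi\ZZ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a\notin\ZZ$. The identity $(k^2-ak)-(l^2-al)=(k-l)(k+l-a)$, used for $a$ and $-a$, shows that both maps $k\mapsto\pm k^2-ak$ are injective and that Theorem A applies to the union of their ranges. Hence, as in \cite{JK},
\[
\int_I\abs{u(t,b-at)}^2dt\asymp\sum_{(k,l)\in A_a}\abs{c_k^+e^{ikb}+c_l^-e^{ilb}}^2+{\sum}'\abs{c_k^\pm}^2 .
\]
The last sum runs over the coefficients absent from the first one, and these include $c_0^\pm$. Each $A_a$ is finite, and a definite quadratic form in finitely many variables is coercive. So \eqref{41} holds if and only if $J(u)=0$ implies $u=0$. This gives (ii).

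If $J(u)=0$, then for each speed $a=a_j$ we have $\abs{c_k^+}=\abs{c_l^-}$ for $(k,l)\in A_a$, and all other coefficients vanish. Therefore $\sum(k^2-ak)\abs{c_k^+}^2=\sum(-l^2-al)\abs{c_l^-}^2$, that is,
\[
\sum_kk^2\big(\abs{c_k^+}^2+\abs{c_k^-}^2\big)=a\sum_kk\big(\abs{c_k^+}^2-\abs{c_k^-}^2\big).
\]
If this holds for two different values of $a$, then both sums vanish and $u=0$.
\end{proof}

\begin{example}
Integer speeds cannot be allowed in (i). The solution $\cos(t+x)-\cos(4t+2x)$ vanishes on both lines $x=-3t$ and $x=-5t/3$.
\end{example}

\section{Rectangular plates}\label{s5}

We identify $\RR^2$ with $\CC$ and write $k\cdot x$ for the real scalar product. Fix $\ell_1,\ell_2>0$, and put
\[
\kappa=\frac{\ell_1}{\ell_2},\qquad\Lambda=\frac\pi{\ell_1}\ZZ+i\frac\pi{\ell_2}\ZZ .
\]
The solutions of $u_{tt}+\Delta^2u=0$ with periods $2\ell_1$ and $2i\ell_2$ are
\begin{equation}\label{51}
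u(t,x)=c_0^++c_0^-t+\sum_{k\in\Lambda\setminus\{0\}}\big(c_k^+e^{i\abs k^2t}+c_k^-e^{-i\abs k^2t}\big)e^{ik\cdot x}.
\end{equation}
Those which are odd in each space variable are the solutions for the \emph{hinged} plate $\Omega=(0,\ell_1)\times(0,\ell_2)$, where $u=\Delta u=0$ on $\partial\Omega$. If $u_0,u_1$ are the initial data and $\norm\cdot_s$ is the norm of the periodic Sobolev space $D^s$, then
\[
E(u):=\sum_{k\in\Lambda}\big(\abs{c_k^+}^2+\abs{c_k^-}^2\big)\asymp\norm{u_0}_0^2+\norm{u_1}_{-2}^2 .
\]
As in \cite{JK,KL14} we take $(u_0,u_1)\in D^1\times D^{-1}$. Traces on segments then depend continuously on the data, so it suffices to prove our estimates for finite sums \eqref{51}. All segments have positive length.

\begin{proposition}\label{p51}
There is no segment $\Gamma$ and no $T>0$ such that $E(u)\ll\int_0^T\int_\Gamma\abs u^2$ for all periodic solutions.
\end{proposition}

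\begin{proof}
Let $\Gamma$ have unit direction $v$, and let $p\in\Gamma$. By Theorem B (iii) there is $k\in\Lambda\setminus\{0\}$ with $\abs{k\cdot v}$ as small as we like. The solution $u=e^{i\abs k^2t}\sin(k\cdot(x-p))$ has $E(u)=1/2$, and $\abs u\le\abs{k\cdot v}\abs\Gamma$ on $\Gamma$.
\end{proof}

For the directions considered in \cite[Theorem 5.1]{JK} we can even take $k\cdot v=0$. The argument given there overlooks that two different modes may have the same exponent on the segment.

We are thus led to the following two settings.
\begin{enumerate}
\item[(P)] We consider all periodic solutions, and two segments $\Gamma_1,\Gamma_2$ with unit directions $v_1$ and $v_2=e^{i\phi}v_1$.
\item[(H)] We consider the hinged plate, and one segment $\Gamma\subset\Omega$ with direction $e^{i\theta}$. We put $\Gamma_1=\{\bar x:x\in\Gamma\}$, $\Gamma_2=\Gamma$, $v_1=e^{-i\theta}$, $v_2=e^{i\theta}$ and $\phi=2\theta$.
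\end{enumerate}
In both settings we fix $T>0$ arbitrarily and study the inequality
\begin{equation}\label{52}
E(u)\ll J(u):=\sum_{j=1}^2\int_0^T\int_{\Gamma_j}\abs u^2\,ds\,dt .
\end{equation}
In (H) the two terms are equal, so \eqref{52} is \eqref{11}. Single modes show that no Sobolev norm of higher order can stand on the left.

\begin{theorem}\label{t52}
The following statements hold in both settings {\upshape(P)} and {\upshape(H)}.
\begin{enumerate}[\upshape (i)]
\item If $e^{i\phi}$ is algebraic and $\cos d\phi\notin\QQ$ for all integers $d\ge1$, then \eqref{52} holds for every rectangle.
\item Let $\kappa^2\in\QQ$. If the numbers $\kappa\tan d\phi$, $d=1,2,\dots$, are finite and irrational, and their irrationality exponents form a bounded sequence, then \eqref{52} holds. This is the case for all $\phi$ outside a set of Hausdorff dimension zero.
\item Let $\kappa^2\in\QQ$ and $\phi/\pi\notin\QQ$. If $\kappa\tan\phi$ is rational or a Liouville number, then \eqref{52} fails.
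\end{enumerate}
\end{theorem}

\begin{example}
Consider the hinged plate.
\begin{enumerate}[\upshape (i)]
\item If $\cos d\phi$ is rational, then all conjugates of $\cos\phi$ solve the Chebyshev equation $T_d(x)=\cos d\phi$ and so are real. Since $\cos\phi=(1-\tan^2\theta)/(1+\tan^2\theta)$, every algebraic slope whose square has a non-real conjugate works for every rectangle. This applies to all nonzero rational multiples of $\sqrt[3]2$.
\item On the square the slope $\sqrt2$ works. Indeed, $\cos\phi=-1/3$, so $\phi/\pi$ is irrational, and every $\tan d\phi$ is a nonzero rational multiple of $\sqrt2$.
\item On the square all rational slopes other than $0,\pm1$ fail by Theorem \ref{t52} (iii). So does the slope $(1+\sqrt5)/2$, for which $\tan\phi=-2$.
\end{enumerate}
\end{example}

In this section we reduce Theorem \ref{t52} to a question about lattice points. Let $\sigma_jz=v_j^2\bar z$ be the reflection in the line $\RR v_j$. We read the indices of $v_j$, $\sigma_j$ and $\Gamma_j$ modulo $2$. The product $\sigma_2\sigma_1$ is the multiplication by
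\[
\rho:=e^{2i\phi}.
\]
An \emph{$\eps$-chain of length $L$} is a sequence $k_0,\dots,k_L$ in $\Lambda\setminus\{0\}$ such that
\[
\abs{k_n-\sigma_nk_{n-1}}\le\eps\quad\text{and}\quad\big\lvert\abs{k_n}^2-\abs{k_{n-1}}^2\big\rvert\le\eps,\qquad n=1,\dots,L.
\]
We call $(v_1,v_2)$ \emph{resonant} if such chains exist for all $\eps>0$ and all $L$. Deleting $k_0$ shows that the order of $v_1$ and $v_2$ does not matter. Chains are an approximate version of the paths in the graphs of \cite{JK,WW}.

\begin{theorem}\label{t54}
Let $\phi/\pi$ be irrational. In both settings, \eqref{52} holds if and only if $(v_1,v_2)$ is not resonant. In particular, its validity does not depend on $T$ or on the lengths and positions of the segments.
\end{theorem}

We first study one segment $\Gamma=\{p+sv:0<s<\abs\Gamma\}$, with reflection $\sigma z=v^2\bar z$. Put $Q=(0,T)\times(0,\abs\Gamma)$. If $c_0^\pm=0$, then the trace of $u$ is the function of $y=(t,s)\in Q$ given by
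\[
f(y)=\sum_{k,\pm}c_k^\pm e^{ik\cdot p}e^{i\lambda_k^\pm\cdot y},\qquad\lambda_k^\pm=(\pm\abs k^2,k\cdot v).
\]
We write $\lambda_k=\lambda_k^+$. Fix $0<\delta<1$, and call $k$ \emph{transversal} if $\abs{k\cdot iv}\ge\delta\abs k$.

\begin{lemma}\label{l55}
There are $C_0,R_0>1$, depending only on $\delta$ and $\Lambda$, with the following property. If $k$ is transversal, $\abs k\ge R_0$ and $0<r\le\abs k^{1/4}$, then at most $C_0(1+\sqrt r)$ points $l\in\Lambda$ satisfy $\abs{\lambda_l-\lambda_k}\le r$, and each of them is within distance $C_0r$ of $k$ or of $\sigma k$.
\end{lemma}

\begin{proof}
Write $k=(k',k'')$ and $l=(l',l'')$ in the basis $v,iv$. Then $\abs{l'-k'}\le r$ and
\[
\abs{l''^2-k''^2}\le r+r(2\abs k+r)\le4r\abs k .
\]
By transversality $\big\lvert\abs{l''}-\abs{k''}\big\rvert\le4r/\delta$. Hence $l=k_*+h$ with $k_*\in\{k,\sigma k\}$ and $\abs h\le5r/\delta$.

Moreover $\abs{2k_*\cdot h}\le r+\abs h^2$. For each choice of $k_*$ the points $l$ therefore lie in a rectangle of area $O(r(r+r^2)/\abs k)=O(\abs k^{-1/4})$. If $R_0$ is large, this rectangle contains no nondegenerate lattice triangle, so the points are collinear. On a line we have $\abs l^2=s^2+\text{const}$ for a suitable arc length parameter $s$. Thus $s$ is confined to two intervals of length $\le\sqrt{2r}$, and the bound follows.
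\end{proof}

Fix $0<\eps\le1$ so small that distinct points of $\Lambda$ are more than $2C_0\eps$ apart. By the lemma, for a transversal $k$ with $\abs k\ge R_0$ there is at most one $l\ne k$ with $\abs{\lambda_l-\lambda_k}\le\eps$. If it exists, we call it the \emph{partner} $k^*$ of $k$. It satisfies
\begin{equation}\label{53}
\abs{k^*-\sigma k}\le C_0\eps,\qquad\big\lvert\abs{k^*}^2-\abs k^2\big\rvert\le\eps .
\end{equation}
The next lemma uses almost biorthogonal functions, in the spirit of \cite{K,H}. It needs no direct inequality for the non-transversal modes.

\begin{lemma}\label{l56}
Let $R\ge R_0$, and let $u$ be a finite sum \eqref{51} with $c_k^\pm=0$ for $\abs k<R$. There are numbers $b_k\ge0$, indexed by the transversal $k$ with $\abs k\ge R$, such that
\[
\abs{c_k^+}\le b_k+C\abs{c_{k^*}^+}\quad\text{and}\quad\sum b_k^2\le C\int_Q\abs f^2+CR^{-2}E(u).
\]
The term with $k^*$ is omitted if $k$ has no partner. The constant $C$ does not depend on $R$ or $u$.
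\end{lemma}

\begin{proof}
Write $\widehat\psi(\xi)=\int\psi(y)e^{i\xi\cdot y}dy$, and fix $\chi\in C_c^\infty(Q)$ with $\widehat\chi(0)=1$. Let $M_k$ be the set of the vectors $\mu=\lambda_l-\lambda_k$, $l\in\Lambda$, with $\eps<\abs\mu\le\abs k^{1/4}$. Given $0<\eta<1$, define for $\mu\in M_k$ a point and a combination of two Dirac masses:
\[
y_\mu=\min\Big(\eta,\frac\pi{\abs\mu}\Big)\frac\mu{\abs\mu},\qquad
m_\mu=\frac{\delta_{y_\mu}-e^{i\mu\cdot y_\mu}\delta_0}{1-e^{i\mu\cdot y_\mu}} .
\]
Then $\widehat m_\mu(0)=1$ and $\widehat m_\mu(\mu)=0$.

By Lemma \ref{l55}, for each $n\ge0$ only $O(2^{n/2}\eta^{-1/2})$ elements of $M_k$ have norm $\le2^n\pi/\eta$. Summing over dyadic ranges we get $\sum_{\mu\in M_k}\abs{y_\mu}=O(\sqrt\eta)$, uniformly in $k$. We fix $\eta$ so that this sum is less than half the distance from the support of $\chi$ to $\partial Q$. The total variation of $m_\mu$ is $1$ if $\abs\mu\ge\pi/\eta$, and it is at most $1/\sin(\eta\eps/2)$ for the $O(\eta^{-1/2})$ other $\mu$.

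Let $\psi_k$ be the convolution of $\chi$ with all the $m_\mu$, $\mu\in M_k$. The functions $\psi_k$ are supported in a fixed compact subset of $Q$, and their derivatives of each order are bounded uniformly in $k$. Moreover $\widehat\psi_k(0)=1$, and $\widehat\psi_k=0$ on $M_k$. Put
\[
F_k=\int_Qf(y)\psi_k(y)e^{-i\lambda_k\cdot y}dy .
\]
The Gram matrix of the functions $\psi_ke^{-i\lambda_k\cdot y}$ has entries $O((1+\abs{\lambda_k-\lambda_l})^{-3})$. By Lemma \ref{l55}, a disc of diameter one contains $\lambda_k$ for at most $2C_0$ transversal $k$ with $\abs k\ge R_0$. So the matrix is bounded by Schur's test, and $\sum\abs{F_k}^2\ll\int_Q\abs f^2$.

On the other hand,
\[
F_k=c_k^+e^{ik\cdot p}+\widehat\psi_k(\lambda_{k^*}-\lambda_k)c_{k^*}^+e^{ik^*\cdot p}+G_k,
\]
where $G_k$ comes from the modes with $\tau:=\abs{\lambda_l^\pm-\lambda_k}>\abs k^{1/4}$. These include all modes with the minus sign. For such a mode $\abs l^2\le\abs k^2+\tau\le2\tau^8$, whence
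\[
\big\lvert\widehat\psi_k(\lambda_l^\pm-\lambda_k)\big\rvert\ll\tau^{-16}\ll\abs k^{-2}\abs l^{-2}.
\]
The Cauchy--Schwarz inequality gives $\abs{G_k}^2\ll\abs k^{-4}E(u)$, so that $\sum\abs{G_k}^2\ll R^{-2}E(u)$. We take $b_k=\abs{F_k}+\abs{G_k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t54}]
We measure arguments from the bisector of $v_1$ and $v_2$, so that $v_n$ has argument $(-1)^n\phi/2$. In (H) this is the usual argument. If $w_0$ has argument $\alpha$ and $w_n=\sigma_nw_{n-1}$, then
\begin{equation}\label{54}
\arg w_n=(-1)^n(\alpha+n\phi).
\end{equation}
In Steps 1--3 we assume that the pair is not resonant, and we prove \eqref{52} for all finite sums \eqref{51}. This covers both settings.

\medskip
\emph{Step 1: high frequencies.} Choose $L$ and $0<\eps_0\le1$ such that there is no $\eps_0$-chain of length $L$ for either ordering of $v_1,v_2$. By \eqref{54}, the angle between $w_{n-1}$ and $v_n$ is $\pm(\alpha+(n-\frac12)\phi)$. For the other ordering it is $\pm(\alpha-(n-\frac12)\phi)$. The $2L$ numbers $\pm(n-\frac12)\phi$, $1\le n\le L$, are distinct modulo $\pi$. So there is $\delta>0$ such that, whatever $\alpha$ is, at most one of these angles has a sine of modulus $<2\delta$. Consequently, for each $w_0\ne0$ one of the two orderings satisfies
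\begin{equation}\label{55}
\abs{w_{n-1}\cdot iv_n}\ge2\delta\abs{w_0},\qquad n=1,\dots,L.
\end{equation}

Let $R$ be large and let $c_k^\pm=0$ for $\abs k<R$. Apply Lemma \ref{l56} to both segments, with this $\delta$ and with $C_0\eps\le\eps_0$. Let $b_k$ be the sum of the two resulting families, extended by zero.

Given $k$ with $\abs k\ge R$, choose an ordering for which \eqref{55} holds with $w_0=k$. Put $k_0=k$, and let $k_n$ be the partner of $k_{n-1}$ for $\Gamma_n$. We stop when we reach a point of norm $<R$ or a point without partner. By \eqref{53} we have $\abs{k_n-w_n}\le n\eps_0$. So for large $R$ and $n\le L$ the point $k_{n-1}$ is transversal for $\Gamma_n$, and the construction makes sense. It produces an $\eps_0$-chain, hence it stops at some $k_n$ with $n<L$. Iterating Lemma \ref{l56} we obtain
\[
\abs{c_k^+}^2\ll b_{k_0}^2+\dots+b_{k_n}^2 .
\]
A given lattice point occurs on the right for boundedly many $k$, because such a $k$ lies within distance $L$ of one of $2L$ isometric images of that point. Summing, we get $\sum\abs{c_k^+}^2\ll J(u)+R^{-2}E(u)$. Replacing $t$ by $T-t$ gives the same bound for the $c_k^-$. The constants do not depend on $R$, so for $R$ large enough $E(u)\ll J(u)$.

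\medskip
\emph{Step 2: uniqueness.} Let a finite sum \eqref{51} vanish on $(0,T)\times\Gamma_j$ for $j=1,2$. On $\Gamma_j$, two different nonzero modes have the same exponent only if they have the same sign and are exchanged by $\sigma_j$. By linear independence $c_0^\pm=0$, and the finite sets $\{k:c_k^\pm\ne0\}$ are invariant under $\sigma_1$ and $\sigma_2$. They are then invariant under multiplication by $\rho$, which is not a root of unity. Hence $u=0$.

\medskip
\emph{Step 3: low frequencies.} We use the averaging operators of Haraux \cite{H}. Take $R$ from Step 1, applied to the time interval $(T/3,2T/3)$. Write $u=u'+u''$, where $u'$ contains the modes with $\abs k<R$. Let $F=\{\pm\abs k^2:k\in\Lambda,\ \abs k<R\}$ and $h=T/(3\abs F)$, and let $A$ be the product of the commuting operators
\[
A_\omega u(t)=u(t)-\frac1{2h}\int_{-h}^he^{-i\omega s}u(t+s)\,ds,\qquad\omega\in F.
\]
The operator $A_\omega$ multiplies $e^{i\tau t}$ by $1-\frac{\sin h(\tau-\omega)}{h(\tau-\omega)}$, and $A_0t=0$. Hence $Au'=0$, and $E(Au'')\asymp E(u'')$ because the remaining time frequencies stay away from $F$. Each $A_\omega$ maps $L^2(a-h,b+h)$ boundedly into $L^2(a,b)$. Applying Step 1 to $Au$ we thus get $E(u'')\ll J(u)$.

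The functions $u'$ form a finite-dimensional space. By Step 2 there are finitely many functionals $P_n(u)=\int_0^T\int_{\Gamma_j}u\chi_n$, with $j\in\{1,2\}$ and $\chi_n$ smooth and compactly supported, such that $E(u')\ll\sum\abs{P_n(u')}^2$. Clearly $\abs{P_n(u)}^2\ll J(u)$. Also $\abs{P_n(u'')}^2\ll E(u'')$, since $\widehat\chi_n(\lambda_k^\pm)=O(\abs k^{-2})$. Therefore $E(u')\ll J(u)$, and \eqref{52} follows.

\medskip
\emph{Step 4: necessity.} Let the pair be resonant. Take a sequence of $\eps$-chains with $\eps\to0$ and with lengths tending to infinity. All limits below are taken along this sequence. For each fixed $j$ the points $z_j:=k_{2j}\in\Lambda$ satisfy
\begin{equation}\label{56}
z_j-\rho^jz_0\to0,\qquad\abs{z_j}^2-\abs{z_0}^2\to0,\qquad\abs{z_0}\to\infty .
\end{equation}
The first two relations are immediate. If the third failed, then $z_0$ would be constant along a subsequence, and the infinitely many points $\rho^jz_0$ of a circle would all belong to $\Lambda$.

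We may assume that $\arg k_0\to\alpha$. Then $\arg k_n$ tends to the value \eqref{54}. The congruence $2\alpha+(n+n')\phi\equiv0\pmod\pi$ holds for at most one value of $n+n'$. After deleting a fixed even number of initial terms from the chains, it holds for no $n,n'\ge0$. Fix $L$. Far enough in the sequence the points $k_0,\dots,k_{2L-1}$ are then distinct, and in (H) so are the $8L$ points $\pm k_n,\pm\overline{k_n}$.

Choose a point $p$ on each of the four segments $\pm\Gamma_1,\pm\Gamma_2$. By Theorem B (i) there is a positive integer $N$, bounded in terms of $L$ only, such that $\abs{e^{iNk_n\cdot p}-1}\le1/L$ for these $p$ and all $n<2L$. Put
\[
u(t,x)=\sum_{n=0}^{2L-1}(-1)^ne^{i(N^2\abs{k_n}^2t+Nk_n\cdot x)} .
\]
If $n\equiv j\pmod2$, then $(k_n-k_{n-1})\cdot v_j\to0$. Hence on $(0,T)\times(\pm\Gamma_j)$ the sum of the terms $n-1$ and $n$ has modulus at most $2/L+o(1)$. At most two terms are left unpaired. So eventually $\abs u\le5$ on all four segments for $0<t<T$, while $E(u)=2L$. As $L$ is arbitrary, \eqref{52} fails in (P). In (H) we use the hinged solution
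\[
u(t,x)-u(t,\bar x)-u(t,-\bar x)+u(t,-x),
\]
which is bounded by $20$ on $(0,T)\times\Gamma$ and has $E=8L$.
\end{proof}

\begin{remark}
The solutions in Step 4 have $c_k^-=0$ for all $k$. Hence Theorems \ref{t52} and \ref{t54} also hold for the Schr\"odinger equation $u_t+i\Delta u=0$, with periodic conditions in (P) and Dirichlet conditions in (H).

We make no claim about the direct inequality $J(u)\ll E(u)$. It is tied to the number of lattice points on short circular arcs; see \cite{HZ}, and \cite{arcs} for recent work on that number.
\end{remark}

\section{Resonant directions}\label{s6}

In each part of Theorem \ref{t52} the hypotheses imply that $\phi/\pi$ is irrational, so Theorem \ref{t54} applies. For (i) and (ii) it suffices to show that \eqref{56} is impossible. For (iii) we construct chains.

\begin{proof}[Proof of Theorem \ref{t52} (i)]
Assume \eqref{56}. Choose $d\ge1$ such that the degree $n$ of $\rho^d$ is minimal, and replace $\rho$ and $z_j$ by $\rho^d$ and $z_{dj}$. Let $\rho_1=\rho,\rho_2=\bar\rho,\rho_3,\dots,\rho_n$ be the conjugates of $\rho$. Since $\bar\rho=1/\rho$, inversion permutes them without fixed points, so $n$ is even. Since $\rho+\bar\rho\notin\QQ$, we have $n\ge4$. By minimality, no quotient of two distinct conjugates is a root of unity.

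We claim that the $2n-1$ numbers
\begin{equation}\label{61}
1,\qquad\rho_\mu/\rho,\qquad\rho\bar\rho_\mu\qquad(2\le\mu\le n)
\end{equation}
are distinct. Otherwise $\rho^2=\rho_\mu\rho_\nu$ for some $\mu\ge2$ and some $\nu$. Such relations are known to be degenerate (compare \cite{S}), and we recall why. Let $w$ run over the places of the Galois closure, normalized to extend the usual absolute values of $\QQ$. The finitely supported vectors $(\log\abs{\rho_\mu}_w)_w$ are permutations of each other, so they have the same Euclidean norm. The vector of $\rho$ is the midpoint of those of $\rho_\mu$ and $\rho_\nu$, hence the three coincide. Thus $\abs{\rho_\mu/\rho}_w=1$ for all $w$. By Kronecker's theorem $\rho_\mu/\rho$ is a root of unity, a contradiction.

Let $\omega_1,\omega_2$ be a basis of $\Lambda$, and write $z_j=x_j\omega_1+y_j\omega_2$ and $R=\abs{z_0}$. Let $\sum p_lX^l\in\ZZ[X]$ be the minimal polynomial of $\rho$. For fixed $j$ the lattice point $\sum p_lz_{j+l}$ tends to zero, so it eventually vanishes. Consequently
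\[
x_j=\Tr(\xi\rho^j),\qquad y_j=\Tr(\eta\rho^j),\qquad0\le j\le2n-2,
\]
where $\xi,\eta\in\QQ(\rho)$ are integer combinations of the basis dual to $1,\rho,\dots,\rho^{n-1}$ for the trace form. In particular $\xi$ and $\eta$ have bounded denominators, and their conjugates $\xi_\mu,\eta_\mu$ are $O(R)$.

With $\gamma_\mu=\xi_\mu\omega_1+\eta_\mu\omega_2$ we have $z_j=\sum\gamma_\mu\rho_\mu^j$. Inverting a Vandermonde matrix in the first relation of \eqref{56}, we get $\gamma_1=z_0+o(1)$ and $\gamma_\mu=o(1)$ for $\mu\ge2$. The second relation now reads
\[
\big(\abs{\gamma_1}^2-R^2\big)+\sum_{\mu\ge2}\Big(\bar\gamma_1\gamma_\mu(\rho_\mu/\rho)^j+\gamma_1\bar\gamma_\mu(\rho\bar\rho_\mu)^j\Big)=o(1),\qquad0\le j\le2n-2.
\]
The Vandermonde matrix of the numbers \eqref{61} is invertible, so $\gamma_\mu=o(1/R)$ for $\mu\ge2$.

Complex conjugation permutes the indices $\mu\ge3$. For such $\mu$, both $\xi_\mu\omega_1+\eta_\mu\omega_2$ and $\xi_\mu\bar\omega_1+\eta_\mu\bar\omega_2$ are therefore $o(1/R)$, and so are $\xi_\mu$ and $\eta_\mu$. The norms of $\xi$ and $\eta$ are thus $o(R^{4-n})=o(1)$. They are rationals with bounded denominators, so eventually $\xi=\eta=0$. This contradicts $z_0\ne0$.
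\end{proof}

From now on $\kappa^2$ is rational, so that $\kappa$ is a rational multiple of $\sqrt m$ for a squarefree integer $m\ge1$. Dilating $\Lambda$ does not affect resonance. We may therefore assume that $\Lambda\subset\ZZ[\sqrt{-m}]$ in (ii), and that $\Lambda\supset\ZZ[\sqrt{-m}]$ in (iii).

The idea of averaging over the prime factors of the radius comes from the work of Cilleruelo and C\'ordoba \cite{CC} on short arcs. They compare pairs of points. We compare quadruples, which yields many exact multiplicative relations. From these we extract an exceptionally good rational approximation to some $\sqrt m\tan d\phi$.

\begin{proof}[Proof of Theorem \ref{t52} (ii)]
Assume \eqref{56}. Fix $\delta>0$, and let $M$ be a large integer, to be chosen in terms of $\delta$ only. The numbers $\abs{z_j}^2$ are integers, so eventually they have a common value $N$ for $0\le j\le2M$, and $N\to\infty$.

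\medskip
\emph{Step 1: heights.} Let $P$ be the set of prime divisors of $N$ that split in $\QQ(\sqrt{-m})$, and fix a prime ideal $\mathfrak p$ above each $p\in P$. Give $p$ the mass $\operatorname{ord}_p(N)\log p/\log N$. The total mass is at most one. The functions
\[
e_j(p)=\operatorname{ord}_{\mathfrak p}(z_j)/\operatorname{ord}_p(N)
\]
on $P$ take values in $[0,1]$, because $z_j\bar z_j=N$.

Let $w=\prod z_j^{n_j}$ with integers $n_j$ of sum zero. Then $w\bar w=1$. Hence $w$ has opposite valuations at $\mathfrak p$ and $\bar{\mathfrak p}$, and valuation zero at the prime ideals not above $P$. With
\[
H(w):=\prod_{p\in P}p^{\abs{\operatorname{ord}_{\mathfrak p}(w)}}=N^{\norm{\sum n_je_j}_{L^1(P)}},
\]
the number $H(w)w$ is an algebraic integer. Thus
\begin{equation}\label{62}
w=\frac{x+y\sqrt{-m}}{2H(w)}\quad\text{with }x,y\in\ZZ .
\end{equation}
In particular $\abs{w-1}^2=2-x/H(w)$ is either zero or at least $1/H(w)$.

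For $a,b,r,s\in\{1,\dots,M\}$ we have $z_{a+r}z_{b+s}/(z_{a+s}z_{b+r})=1+o(N^{-1/2})$ by \eqref{56}. So eventually each of the functions
\[
S_{abrs}:=e_{a+r}-e_{a+s}-e_{b+r}+e_{b+s}
\]
either vanishes or has $L^1$ norm greater than one.

\medskip
\emph{Step 2: many of these functions vanish.} For real numbers $t_1\le\dots\le t_M$, the Cauchy--Schwarz inequality gives the classical bound for the mean difference:
\[
\frac1{M^2}\sum_{a,b}\abs{t_a-t_b}=\frac2{M^2}\sum_a(2a-M-1)t_a\le\frac2{\sqrt3}\Big(\frac1M\sum_at_a^2\Big)^{1/2}.
\]
The outer terms do not depend on the ordering. Apply this to $t_a=e_{a+r}(p)-e_{a+s}(p)$, and average over $r,s$. For fixed $a$, the mean of $t_a^2$ over $r,s$ is twice the variance of a variable with values in $[0,1]$, hence at most $1/2$. By concavity of the square root, and after integration over $P$,
\[
\frac1{M^4}\sum_{a,b,r,s}\norm{S_{abrs}}_{L^1}\le\sqrt{\frac23}<\frac56 .
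\]
By Step 1, at least one sixth of the functions $S_{abrs}$ vanish. Fix $b,s$ such that the sets $A_r=\{a:S_{abrs}=0\}$ satisfy $\sum_r\abs{A_r}\ge M^2/6$. Then $\abs{A_r}\ge M/12$ for at least $M/12$ values of $r$.

\medskip
\emph{Step 3: a quotient of small height.} For these values of $r$,
\[
e_{b+r}-e_{b+s}=\frac1{\abs{A_r}}\sum_{a\in A_r}(e_{a+r}-e_{a+s}).
\]
The right side is a combination of $e_1,\dots,e_{2M}$ whose coefficient vector has Euclidean norm at most $2\abs{A_r}^{-1/2}\le\sqrt{48/M}$. It therefore lies in the image of the unit ball under the operator
\[
\RR^{2M}\to L^2(P),\qquad(t_j)\mapsto\sqrt{48/M}\,\sum t_je_j,
\]
whose Hilbert--Schmidt norm is at most $\sqrt{96}<10$.

This image is an ellipsoid with at most $(40/\delta)^2$ semi-axes longer than $\delta/4$. So it lies within distance $\delta/4$ of a ball of radius $10$ in a subspace of dimension $\le(40/\delta)^2$. It can thus be covered by $C(\delta)$ balls of radius $\delta/2$, where $C(\delta)$ depends on neither $M$ nor $N$.

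Choose $M>12C(\delta)$. Then two of our indices $r>r'$ satisfy
\[
\norm{e_{b+r}-e_{b+r'}}_{L^1}\le\norm{e_{b+r}-e_{b+r'}}_{L^2}\le\delta .
\]
With $d=r-r'$ and $w=z_{b+r}/z_{b+r'}$ we have
\[
1\le d<M,\qquad H(w)\le N^\delta,\qquad w=\rho^d+o(N^{-1/2}).
\]

\medskip
\emph{Step 4: conclusion.} Along a subsequence $d$ is constant, and $\rho^d\ne-1$ because $\tan d\phi$ is finite. By \eqref{62},
\[
\frac{my}{2H(w)+x}=\frac{\sqrt m\,\operatorname{Im}w}{1+\operatorname{Re}w}=\sqrt m\tan d\phi+o(N^{-1/2}).
\]
The denominators on the left are positive integers not exceeding $4N^\delta$, and the limit is irrational. Hence the irrationality exponent of $\sqrt m\tan d\phi$, and so of $\kappa\tan d\phi$, is at least $1/(2\delta)$. As $\delta$ is arbitrary, this contradicts the hypothesis.

Finally, fix $\tau\ge2$. If $\phi$ violates the hypothesis, then some $\kappa\tan d\phi$ is infinite, rational, or of exponent $>\tau$. By Theorem C such angles form a countable union of sets of Hausdorff dimension $\le2/\tau$. Letting $\tau\to\infty$ we get the last assertion.
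\end{proof}

\begin{proof}[Proof of Theorem \ref{t52} (iii)]
Fix $L$. Since $m^{-1/2}\tan\phi$ is rational or a Liouville number, there are integers $x,y$, with $x>0$ arbitrarily large, such that $\abs{\tan\phi-y\sqrt m/x}\le x^{-4L-2}$. Put $\alpha=x+y\sqrt{-m}$, $A=\abs\alpha$ and $w=\alpha/\bar\alpha$. Then $w-\rho=O(A^{-4L-2})$.

By Theorem B (iii) there is a nonzero $\beta\in\ZZ[\sqrt{-m}]$ within distance $A^{-2L-1}$ of $\RR v_1$, with $\abs\beta=O(A^{2L+1})$. The point $z=A^{2L}\beta$ satisfies
\[
\sigma_1z-z=O(1/A),\qquad(w-\rho)z=O(1/A).
\]
For $\abs j\le L$ the points $w^jz=\alpha^{L+j}\bar\alpha^{L-j}\beta$ belong to $\Lambda\setminus\{0\}$ and have the same modulus. Put $k_{2j}=w^jz$ and $k_{2j+1}=w^{-j}z$ for $0\le j\le L$. Since $\sigma_2=\rho\sigma_1$, we have for $j<L$
\[
\sigma_1k_{2j}=w^{-j}\sigma_1z=k_{2j+1}+O(1/A),\qquad\sigma_2k_{2j+1}=\rho w^j\sigma_1z=k_{2j+2}+O(1/A).
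\]
Thus $k_0,\dots,k_{2L}$ is an $O(1/A)$-chain. Letting $A\to\infty$, we see that the pair is resonant.
\end{proof}

\section{Open problems}\label{s7}

Our results leave the following cases undecided.
\begin{enumerate}[\upshape (i)]
\item If $\kappa^2$ is irrational, does \eqref{52} hold for almost every $\phi$? We have proved it only for the algebraic directions of Theorem \ref{t52} (i).
\item For which rational values of $\phi/\pi$ does \eqref{52} hold? Here both orderings may violate \eqref{55}, so nearly tangent waves have to be analyzed.
\item Parts (ii) and (iii) of Theorem \ref{t52} leave out a set of angles of Hausdorff dimension zero. Can the resonant pairs with these angles be described explicitly?
\item Which finite families of moving points observe the beam when some speeds are integers?
\end{enumerate}

\end{document}
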